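# The Exact Price of Delay for Best-of-Both-Worlds Bandit Algorithms with Hybrid Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the best-of-both-worlds bound of Masoudian, Zimmert, and Seldin (2022) can be improved by changing the regularizer. We consider $K$ arms, a fixed delay $d$, and any FTRL algorithm that supplements the Tsallis-INF regularizer by a symmetric separable convex regularizer growing at most linearly with time. Suppose its adversarial regret is at most $\rho\sqrt T$. Then for every vector of polynomially small gaps $\Delta_2\le\dots\le\Delta_K$, its regret on a stochastic instance with these gaps is $\Omega\big(\frac{d^2}{\rho^2}\sum_{k=2}^K\frac{\log k}{k\Delta_k}\big)$. We match this delay term for all $\rho^2\ge K+d\log K$. At the minimax value of $\rho$, our upper bound improves the $k$-th delay term of Masoudian et al. by a factor of $k/\log k$ and removes their additive $dK^{1/3}\log K$. Finally, we give a two-armed instance on which every minimax optimal algorithm in the class has regret $\Omega(T^{2/3})$, whereas a known algorithm outside it has regret $\mathcal O(T^{1/3}\log T)$.

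## 1 Introduction

Delayed feedback affects stochastic and adversarial bandits differently. With stochastic losses, a delay of $d$ rounds adds a term that does not grow with the horizon (Joulani et al., 2013). With adversarial losses, the minimax regret becomes $\Theta(\sqrt{KT}+\sqrt{dT\log K})$ (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020). There are two main ways to handle both regimes with one algorithm. The first tests the stochastic assumption and switches strategy when the test fails (Bubeck and Slivkins, 2012; Auer and Chiang, 2016). The second runs Follow The Regularized Leader (FTRL). Without delays, the FTRL algorithm Tsallis-INF is optimal in both regimes (Zimmert and Seldin, 2021).

Masoudian et al. (2022) carried the second approach over to delays, using the hybrid of Tsallis and Shannon entropies of Zimmert and Seldin (2020). For a fixed delay their stochastic bound is
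$$
\mathcal O\Big(\sum_{i\ne i^*}\Big(\frac{\log T}{\Delta_i}+\frac{d}{\Delta_i\log K}\Big)+dK^{1/3}\log K\Big).\tag{1}
$$
They asked whether the middle term, and the factors depending on $K$, can be eliminated. They also conjectured that dividing the learning rate of each arm by the square root of its estimated gap might remove the gaps from the middle term. That term is still present in Masoudian et al. (2024). Schlisselberg et al. (2025) replaced it by $\frac dK\sum_i\Delta_i$ by returning to testing and switching, at the cost of a $\sqrt{KT\log T}$ term in the adversarial bound. To our knowledge, it has remained open whether a better regularizer could do the same.

The closest lower bounds concern Hedge with full information and no delay. Mourtada and Gaïffas (2019) showed that its stochastic regret under the standard decreasing learning rate is governed by the inverse gap. Bilodeau et al. (2023) showed that deterministic tunings of Hedge cannot adapt optimally to semi-adversarial data. Negrea et al. (2021) obtained upper bounds with weighted sums of sorted inverse gaps in that setting. Here the shape of the regularizer is free, and the learner sees only noisy importance-weighted estimates, which an oblivious adversary cannot steer directly.

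Our contributions are as follows.

1. We lower bound the stochastic regret of every hybrid FTRL algorithm in terms of its adversarial regret. In particular, no choice of the second regularizer removes the middle term of (1) while preserving minimax optimality.
2. We give an upper bound with the same delay term for every gap vector. At minimax tuning it equals $\mathcal O\big(\sum_{k\ge2}\big(\frac{\log T}{\Delta_k}+\frac{\log k}{k}\cdot\frac{d}{\Delta_k\log K}\big)\big)$.
3. We separate hybrid FTRL polynomially from testing and switching. We also show that a direct implementation of the conjectured tuning has adversarial regret of order at least $d\sqrt T$.

## 2 Problem Setting

There are $K\ge2$ arms and a known delay $d\ge1$. In round $t$ the learner draws $I_t$ from a distribution $x_t$ and suffers $\ell_{t,I_t}$, where $\ell_t\in[0,1]^K$. It observes this loss at the end of round $t+d$. The pseudo-regret is
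$$
\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\ell_{t,I_t}-\min_i\mathbb E\sum_{t\le T}\ell_{t,i}.
$$

In the adversarial regime the losses form a deterministic sequence. A learner is *$\rho$-robust at horizon $T$* if $\mathrm{Reg}_T\le\rho\sqrt T$ on every such sequence. We always assume
$$\rho^2\ge K+d\log K.$$
By the minimax lower bound, this is no restriction up to a constant factor.

In the stochastic regime the loss vectors are i.i.d. We label the arms so that the gaps satisfy $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$, and define
$$
H(\Delta)=\sum_{k=2}^K\frac{\log k}{k\,\Delta_k}.
$$

**Additional Notation:** Let $\hat\ell_{t,i}=\ell_{t,i}\mathbb 1(I_t=i)/x_{t,i}$, $\hat L_t=\sum_{s\le t}\hat\ell_s$, and $L_t=\sum_{s\le t}\ell_s$. All of these vanish for $t\le0$. The $\sigma$-field $\mathcal F_t$ is generated by the actions and losses of rounds $1,\dots,t$. We write $x(A)=\sum_{i\in A}x_i$ and $u^+=\max\{u,0\}$. The letters $c,C$ denote positive constants that may change between occurrences.

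## 3 Algorithms

Fix a constant $\kappa\in(0,\frac12]$. The constants in our lower bounds depend only on $\kappa$.

**Definition.** A *hybrid leader* plays the minimizer $x_t$ of $\langle\hat L_{t-d-1},x\rangle+\sum_if_t(x_i)$ over the probability simplex. The functions $f_t\in C^2((0,1])$ are deterministic and satisfy
$$
\text{(H1)}\quad f_t''(x)\ge\kappa\sqrt t\,x^{-3/2},\qquad\qquad\text{(H2)}\quad f_t''(x)\le f_{t+1}''(x)\le(1+1/t)f_t''(x).
$$

Condition (H1) says that the regularizer is a multiple of the Tsallis-INF regularizer plus an arbitrary convex function. Condition (H2) says that learning rates do not increase and do not decay faster than $1/t$. The functions may depend on $K$, on $d$, and even on the multiset of gaps.

By (H1) the minimizer is interior, so there is a number $\nu_t$ with
$$
f_t'(x_{t,i})=\nu_t-\hat L_{t-d-1,i}\qquad\text{for all }i.\tag{2}
$$

The algorithm of Masoudian et al. (2022) is a hybrid leader. It has
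$$
f_t''(x)=\tfrac12\sqrt{t+\eta_0}\,x^{-3/2}+\sqrt{(\mathcal D_t+\gamma_0)/\log K}\;x^{-1},
$$
where $\mathcal D_t=\sum_{s\le t}\min\{s-1,d\}$, $\eta_0\ge0$, and $\gamma_0\ge d$. Condition (H2) follows from $\mathcal D_t+\gamma_0\ge\frac t2\min\{t,d\}$.

For the upper bound we use the algorithm of Zimmert and Seldin (2020) with the tuning
$$
f_t(x)=\sqrt t\,\big(-2\sqrt x+\beta x(\log x-1)\big),\qquad\beta=d/\rho.\tag{3}
$$
This is also a hybrid leader.

## 4 Regret Bounds for Hybrid Leaders

Below, $C_0$ is a sufficiently large constant.

**Theorem 1.** *Let a hybrid leader be $\rho$-robust at all horizons $T\ge T_0$, and put $n_0=\lceil T_0+C_0\rho^6\rceil$. For every gap vector $\Delta$, every stochastic instance with $\mathbb E\ell_t=\Delta$, and every $T\ge d\log K/\Delta_2^2$,*
$$
\mathrm{Reg}_T\ge c\,\frac{d^2}{\rho^2}H(\Delta)-n_0\Delta_K.
$$

**Theorem 2.** *The hybrid leader (3) is $7\rho$-robust at every horizon. On every stochastic instance and for every $T\ge2$,*
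$$
\mathrm{Reg}_T=\mathcal O\Big(\sum_{k=2}^K\frac{\log T}{\Delta_k}+\frac{d^2}{\rho^2}H(\Delta)+\rho^2\Big).
$$

Since $H(\Delta)\ge1/(3\Delta_K)$, the terms $n_0\Delta_K$ and $\rho^2$ are negligible once the gaps are below an inverse polynomial in $\rho$ and $T_0$. Thus the optimal delay term in the class is $\Theta(d^2H(\Delta)/\rho^2)$, and Shannon entropy attains it for all gap vectors at once.

For $\rho^2=K+d\log K$, the last term of Theorem 2 is absorbed because $H(\Delta)=\Omega(\log^2K)$. This gives the bound stated in the Introduction. When all gaps equal $\delta$, it reduces the middle term of (1) from $dK/(\delta\log K)$ to $d\log K/\delta$. When $1/\Delta_2$ dominates $\sum_k1/\Delta_k$ and $d\log K\ge K$, Theorem 1 shows that the middle term of (1) is already tight.

Tuning to a known horizon does not remove the obstruction.

**Corollary 3.** *Let $T\ge2C_0\rho^6$ be even, and let a hybrid leader be $\rho$-robust at this one horizon. There is $\delta=\Theta\big(d\log K/(\rho\sqrt T)\big)$ such that the constant losses $\ell_t=(0,\delta,\dots,\delta)$ give*
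$$
\mathrm{Reg}_T=\Omega\big(d\sqrt T\log K/\rho\big).
$$

So a hybrid leader with adversarial regret $\mathcal O(\sqrt{dT\log K})$ has regret of that same order on a constant loss sequence. For $K=2$ and $T=\Theta(d^3)$ we get $\delta=\Theta(1/d)$ and regret $\Omega(T^{2/3})$. For these parameters, the algorithm of Schlisselberg et al. (2025) also has adversarial regret $\mathcal O(\sqrt{dT})$. Its regret on this instance is only $\mathcal O(\log T/\delta+d\delta)=\mathcal O(T^{1/3}\log T)$.

Next, consider the entropy learning rates $\gamma_t/\sqrt{\hat\Delta_{t,i}}$ proposed by Masoudian et al. (2022), with $\gamma_t=\sqrt{\log K/(dt)}$. They leave the gap estimate unspecified. We take $\hat\Delta_{t,i}=(\hat L_{t-d-1,i}-\nu_t)/t$, so that the distribution $x_t$ and the normalizer $\nu_t$ solve
$$
-\sqrt{t/x_{t,i}}+\gamma_t^{-1}\sqrt{\hat\Delta_{t,i}}\,\log x_{t,i}=\nu_t-\hat L_{t-d-1,i}.\tag{4}
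$$
This estimate is within $2\sqrt{K/t}+d\log K/t$ of the importance-weighted empirical gap.

**Corollary 4.** *If rule (4) is $\rho$-robust at all sufficiently large horizons, then $\rho=\Omega(d)$.*

Section 5 proves Theorem 1 and Corollary 3, Section 6 proves Theorem 2, and Appendix C proves Corollary 4.

## 5 Proof of the Lower Bound

Define the probability levels and their *widths* by
$$
p_j=\tfrac34\,3^{-j},\qquad w_t(j)=f_t'(p_j)-f_t'(p_{j+1}),\qquad j=0,1,\dots
$$
By (2), $w_t(j)$ is the difference in estimated loss between arms played with probabilities $p_{j+1}$ and $p_j$. We show that robustness forces every level to be wide, and that wide levels cause stochastic regret.

### 5.1 Robustness Forces Wide Levels

**Lemma 5 (The Key Lemma).** *There is a constant $c_0\in(0,\frac12]$ with the following property. If $n\ge C_0\rho^6$ and a hybrid leader is $\rho$-robust at horizon $2n$, then*
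$$
w_n(j)\ge2c_0\,d\sqrt n/\rho\qquad\text{whenever }2\cdot3^j\le K.
$$

The complete proof is in Appendix A.

*Proof sketch.* Take the first level $j$ whose width is below $2\lambda$, where $\lambda=c_0d\sqrt n/\rho$. The adversary lets two groups of $3^j$ arms take turns in the lead, reversing direction every $\Theta(\lambda)$ rounds.

**Control of the Noise:** Estimation noise could let one arm escape and dominate. However, all earlier levels are wide, so an arm's probability grows at most exponentially with its advantage. A soft-minimum potential then keeps the noise small relative to $\lambda$.

**Cost of the Reversals:** Since level $j$ is narrow, the learner favors the leading group. It continues to do so for $d$ rounds after each reversal, which costs $\Omega(dn/\lambda)$ in total. For small $c_0$ this exceeds $\rho\sqrt{2n}$. $\square$

### 5.2 Wide Levels Force Stochastic Regret

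**Lemma 6.** *Let $\mathbb E\ell_t=\Delta$. Let $0\le a\le b$ be integers with $2\cdot3^b\le K$, and suppose that $\sum_{j=a}^bw_t(j)\ge2t\Delta_{2\cdot3^b}$. Then $\mathbb E\langle\Delta,x_t\rangle\ge\Delta_{3^a+1}/8$.*

*Proof.* Let $Y$ count the arms $i\in(3^b,2\cdot3^b]$ with $\hat L_{t-d-1,i}\le2t\Delta_{2\cdot3^b}$. Markov's inequality gives $\mathbb EY\ge3^b/2$.

If all probabilities are at most $p_a$, then the arms $i>3^a$ have total probability at least $1/4$. Otherwise $\nu_t\ge f_t'(p_a)$, by (2) and the nonnegativity of the estimates. Then each counted arm has probability at least $p_{b+1}=1/(4\cdot3^b)$.

In both cases $\langle\Delta,x_t\rangle\ge\Delta_{3^a+1}Y/(4\cdot3^b)$. Taking expectations completes the proof. $\blacksquare$

*Proof of Theorem 1.* Put $\omega=2c_0d/\rho$. By Lemma 5, all relevant widths are at least $\omega\sqrt t$ for $t\ge n_0$. For every $r\ge0$ such that $k_r:=2\cdot3^{2^r-1}\le K$, define
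$$
\delta_r=\Delta_{k_r},\qquad\tau_r=\Big(\frac{\omega2^r}{4\delta_r}\Big)^2,
$$
and set $\delta_{-1}=\delta_0$. Since $2^r\le\log_2K$, we have $\tau_r\le d\log K/\Delta_2^2\le T$.

Apply Lemma 6 with $(a,b)=(2^{r-1},2^r-1)$ for $r\ge1$, and with $(a,b)=(0,0)$ for $r=0$. This gives
$$
\mathbb E\langle\Delta,x_t\rangle\ge\delta_{r-1}/8\qquad\text{for }n_0\le t\le\tau_r.\tag{5}
$$

Call $r$ *good* if $\delta_r\le8\delta_{r-1}$. The index $0$ is good. If $r$ is not good, then $4^r/\delta_r\le\frac12\cdot4^{r-1}/\delta_{r-1}$. Grouping the terms of $H$ by $k_r\le k<k_{r+1}$ therefore gives
$$
H(\Delta)\le\sum_r\frac{\log^2k_{r+1}}{\delta_r}\le C\sum_r\frac{4^r}{\delta_r}\le2C\sum_{r\text{ good}}\frac{4^r}{\delta_r}.\tag{6}
$$

For real $t>0$, let $M(t)$ be the largest $\delta_r$ with $r$ good and $t\le\tau_r$, or zero if there is none. With $h=\omega/(4\sqrt t)$, each such $r$ satisfies $\delta_r\le\min\{M(t),h2^r\}$ and $\sqrt{t/\tau_r}=\delta_r/(h2^r)$. Hence
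$$
\sum_{r\text{ good}:\,t\le\tau_r}\delta_r\sqrt{t/\tau_r}\le\sum_{r\ge0}\min\Big\{h2^r,\frac{M(t)^2}{h2^r}\Big\}\le4M(t).
$$
Integrating over $t$ and using (6),
$$
\int_0^\infty M(t)\,dt\ge\frac16\sum_{r\text{ good}}\delta_r\tau_r\ge c\,\omega^2H(\Delta).
$$
The function $M$ is non-increasing, is bounded by $\Delta_K$, and vanishes after $T$. So (5) yields $\mathrm{Reg}_T\ge\frac1{64}\big(\int_0^\infty M(t)\,dt-n_0\Delta_K\big)$. $\blacksquare$

*Proof of Corollary 3.* Apply Lemma 5 with $n=T/2$. By (H2), the widths are at least $c_0d\sqrt T/\rho$ for all $t\ge T/2$. Take $a=0$ and $b=\lfloor\log_3(K/2)\rfloor$, so that $b+1\ge\frac12\log K$. With $\delta=c_0d\log K/(4\rho\sqrt T)$, Lemma 6 applies in each of the last $T/2$ rounds. Hence $\mathrm{Reg}_T\ge T\delta/16$. $\blacksquare$

## 6 Matching Upper Bound

Masoudian et al. (2022) bound $x_{s+d,i}/x_{s,i}$ on every sample path, and this is the source of their $K^{1/3}$ factor. We allow such a bound to fail and control the total probability of the failures.

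**Lemma 7.** *In the stochastic regime, the hybrid leader (3) satisfies, for every $T$,*
$$
\sum_{s=1}^T\mathbb E\sum_ix_{s+d,i}\,\mathbb 1(x_{s+d,i}>11x_{s,i})=\mathcal O(\rho^2).
$$

The proof is in Appendix B.

*Proof of Theorem 2.* Theorem 1 of Zimmert and Seldin (2020) covers the regularizer $-2\sqrt t\sum_i\sqrt{x_i}+\gamma_t^{-1}\sum_ix_i\log x_i$ with any positive non-increasing $\gamma_t$. For delay $d$ it gives
$$
\mathrm{Reg}_T\le4\sqrt{KT}+\gamma_T^{-1}\log K+d\sum_{t\le T}\gamma_t.
$$
For $\gamma_t^{-1}=\beta\sqrt t$, this is at most $7\rho\sqrt T$.

For the stochastic bound we use the drifted regret of Masoudian et al. (2022). Let $\mathrm{Ent}$ denote Shannon entropy, and define
$$
P(x)=2\Big(\sum_i\sqrt{x_i}-1\Big)+\beta\,\mathrm{Ent}(x)\ge0,\qquad\Psi_t(L)=\min_x\{\langle L,x\rangle-\sqrt t\,P(x)\},
$$
$$
\mathrm{stab}_t=\langle x_t,\hat\ell_{t-d}\rangle-\Psi_t(\hat L_{t-d})+\Psi_t(\hat L_{t-d-1}).
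$$
The distribution $x_t$ is $\mathcal F_{t-d-1}$-measurable. Also, $\Psi_T(L)\le L_1$ and $(\Psi_{t-1}-\Psi_t)(\hat L_{t-d-1})\le P(x_t)/\sqrt t$. Telescoping gives
$$
\mathrm{Reg}_T\le d+\mathbb E\sum_{t\le T}\big(\langle x_t,\hat\ell_{t-d}\rangle-\hat\ell_{t-d,1}\big)\le d+\mathbb E\sum_{t\le T}\Big(\mathrm{stab}_t+\frac{P(x_t)}{\sqrt t}\Big).
$$

**Stability:** Let $s=t-d\ge1$ and condition on $\mathcal F_{s-1}$. With probability $x_{s,j}$ we have $I_s=j$, and then $a:=\hat\ell_{s,j}\le1/x_{s,j}$. Let $x(v)$ be the minimizer after adding $v$ to coordinate $j$ of $\hat L_{s-1}$. Put $z_i=1/f_t''(x_i(v))\le2x_i(v)^{3/2}/\sqrt t$. The identity $\nabla\Psi_t=x$ and differentiation of (2) give
$$
\mathrm{stab}_t=\int_0^a(x_j(0)-x_j(v))\,dv,\qquad0\le-x_j'(v)=\frac{z_j\sum_{i\ne j}z_i}{\sum_iz_i}\le\min\Big\{z_j,\sum_{i\ne j}z_i\Big\}.
$$
We bound the contribution of arm $j$ to the conditional expectation of $\mathrm{stab}_t$.

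- If $x_{t,j}>11x_{s,j}$, we use $\mathrm{stab}_t\le ax_{t,j}$. The contribution is at most $x_{t,j}$, and Lemma 7 bounds the total.
- Otherwise, we use $\mathrm{stab}_t\le a^2x_{t,j}^{3/2}/\sqrt t$. The contribution is at most $11\sqrt{x_{t,j}/t}$. For $j=1$ and $x_{t,1}\le\frac12$, this is at most $11\sum_{i\ne1}\sqrt{x_{t,i}/t}$.
- For $j=1$ and $\frac12<x_{t,1}\le11x_{s,1}$, we instead use $a\le22$. The function $q=1-x_1(v)$ satisfies $q'\le2q/\sqrt t$. Hence $\mathrm{stab}_t\le22q(0)(e^{44/\sqrt t}-1)\le C(1-x_{t,1})/\sqrt t$.

Together these bounds give
$$
\mathrm{Reg}_T\le C\rho^2+\mathbb E\sum_{t\le T}\Big(C\sum_{i\ne1}\sqrt{x_{t,i}/t}+\frac{\beta}{\sqrt t}\mathrm{Ent}(x_t)\Big).
$$

**Self-Bounding Analysis:** Following Zimmert and Seldin (2021), we subtract $\frac12\mathrm{Reg}_T=\frac12\mathbb E\sum_t\langle\Delta,x_t\rangle$ from both sides. The inequality $C\sqrt{x/t}-\Delta_ix/4\le C^2/(t\Delta_i)$ produces the logarithmic term.

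For the entropy, let $Z_k(u)=\sum_{i\le k}e^{-u\Delta_i}$. The Gibbs variational formula gives
$$
\sum_{t\le T}\Big(\frac\beta{\sqrt t}\mathrm{Ent}(x_t)-\frac14\langle\Delta,x_t\rangle\Big)\le\sum_{t\le T}\frac\beta{\sqrt t}\log Z_K\Big(\frac{\sqrt t}{4\beta}\Big)\le8\beta^2\int_0^\infty\log Z_K(u)\,du.
$$
Since $Z_{k-1}(u)\ge\max\{1,(k-1)e^{-u\Delta_k}\}$, we have $\log(Z_k/Z_{k-1})\le\min\{e^{-u\Delta_k},1/(k-1)\}$. Therefore
$$
\int_0^\infty\log Z_K(u)\,du\le\sum_{k=2}^K\frac{1+\log(k-1)}{(k-1)\Delta_k}=\mathcal O(H(\Delta)).\qquad\blacksquare
$$

## 7 Discussion

For hybrid leaders with a fixed delay, adversarial regret $\rho\sqrt T$ costs a stochastic delay term of order $d^2H(\Delta)/\rho^2$. The unweighted sum and the $K^{1/3}$ factor in (1) are avoidable, but the product of the delay and the inverse gap is not.

The result of Schlisselberg et al. (2025) shows that such a lower bound must restrict the learner. Ours does not cover non-separable regularizers, general history-dependent learning rates, or modified estimators such as the implicit exploration of Masoudian et al. (2024). We also do not know whether (H1) can be dropped. The hard sequence is easy to recognize from its repeated reversals, so learning rates that respond to reversals are a natural next candidate.

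## A Proof of the Key Lemma

Put $\lambda=c_0d\sqrt n/\rho$ and $R=\rho\sqrt{2n}$. In this appendix, $c$ and $C$ do not depend on $c_0$ or $C_0$. We choose $c_0\le\frac12$ at the end of the proof, and then choose $C_0$.

Since $n\ge C_0\rho^6$, we may assume that $n>40R$ and that
$$
\lambda/(d\rho^2)\ \text{ exceeds any required constant.}\tag{7}
$$
We also have $\lambda\le R$ and $\lambda\log K\le R$. Padding with zero losses shows that the regret is at most $R$ at every horizon up to $2n$.

Suppose the lemma fails, and let $j$ be the smallest index with $w_n(j)<2\lambda$. Write $m=3^j$, $p=p_j=3/(4m)$, and $g_t=f_t'$. Note that $2m\le K$.

### A.1 Auxiliary Facts

In this subsection $n\le t\le2n$. By (H2), $f_n''\le f_t''\le2f_n''$.

**Fact 8.** *We have $g_t(p)-g_t(p/3)\le4\lambda$ and $\sqrt{mn}\le C\lambda$.*

*Proof.* The first quantity is at most $2w_n(j)$. Integrating (H1) gives $w_n(j)\ge c\sqrt{mn}$. $\blacksquare$

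**Fact 9.** *If $u\ge0$ and $g_t(x)\le g_t(p)+\lambda u$, then $x\le3pe^u$.*

*Proof.* Let $k=\lceil u/2\rceil$. If $k\le j$, the minimality of $j$ gives $g_t(3^kp)\ge g_t(p)+2\lambda k$, so $x\le3^kp$. If $k>j$, then $3^kp>1\ge x$. Finally, $3^k\le3e^u$. $\blacksquare$

**Fact 10.** *We have $g_t(1/4)-g_t(1/(10K))\le170R$.*

*Proof.* Let $Z_0$ be this difference at time $n$. Use zero losses for $n$ rounds, followed by $r=\min\{n,\lfloor Z_0/2\rfloor\}$ rounds of losses $(0,1,\dots,1)$.

In any of these last rounds, let $Y$ count the arms $i\ne1$ whose observed cumulative estimate is at most $Z_0$. Markov's inequality gives $\mathbb EY\ge(K-1)/2$. If arm 1 has probability at least $1/4$, then (2) gives each counted arm probability at least $1/(10K)$. Otherwise the suboptimal arms have total probability above $3/4$. In both cases their total probability is at least $Y/(10K)$.

Each round therefore costs at least $1/40$, so $r\le40R<n$. Thus $Z_0\le80R+2$, and the difference at time $t$ is at most $2Z_0$. $\blacksquare$

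### A.2 The Loss Sequence and the Potential

Take disjoint sets $A$ and $B$ of $m$ arms each. Let $S=A\cup B$, and let $\bar S$ contain the remaining arms. Set
$$
\Lambda=\lceil7\lambda\rceil\le8\lambda,\qquad Z=180R,\qquad n_1=n+\lceil n/2\rceil,\qquad N=n_1+\lfloor\varepsilon n\rfloor,
$$
where $\varepsilon\le1/10$ is a constant fixed in Section A.4.

Let $\theta_t=0$ for $t\le n_1$. Afterwards, $\theta_t$ moves in unit steps up to $\Lambda$, down to $-\Lambda$, up to $\Lambda$, and so on. Write $\zeta_t=\theta_t-\theta_{t-1}$. The losses are:

| Rounds | Arms in $A$ | Arms in $B$ | Arms in $\bar S$ |
|---|---|---|---|
| $t\le n$ | $0$ | $0$ | $0$ |
| $n<t\le n_1$ | $0$ | $0$ | $1$ |
| $n_1<t\le N$ | $(1+\zeta_t)/2$ | $(1-\zeta_t)/2$ | $1$ |

With $b_t=(t-n_1)^+/2$, the cumulative loss is $b_t+\theta_t/2$ on $A$ and $b_t-\theta_t/2$ on $B$.

Define $y_{t,i}=\hat L_{t,i}-L_{t,i}$ for $i\in S$, and $y_{t,i}=\hat L_{t,i}-b_t-Z$ for $i\in\bar S$. The potential and the normalized deviations are
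$$
U_t=-\lambda\log\Big(\frac1{2m}\sum_{i\in S}e^{-y_{t,i}/\lambda}+\sum_{i\in\bar S}e^{-y_{t,i}/\lambda}\Big),\qquad u_{t,i}=\frac{y_{t,i}-U_t}{\lambda},\qquad\bar u_t=\frac1{2m}\sum_{i\in S}u_{t,i}.
$$
Let $\pi_{t,i}=e^{-u_{t,i}}/(2m)$ on $S$ and $\pi_{t,i}=e^{-u_{t,i}}$ on $\bar S$. These weights sum to one. Consequently $u_{t,i}\ge0$ on $\bar S$. For $\phi(u)=e^{-u}-1+u\ge0$, we also get
$$
\sum_{i\in S}\phi(u_{t,i})\le2m\,\bar u_t.\tag{8}
$$

### A.3 Bounds on the Playing Distribution

**Lemma 11.** *Let $n<t\le N$, and evaluate $u_i$, $\bar u$, and $\theta$ at time $t-d-1$. Then*
$$
\frac1{x_{t,i}}\le\frac Cn\Big(\lambda^2(1+u_i^+)^2+R^2\,\mathbb 1(i\in\bar S)\Big).\tag{9}
$$
*If $\theta\le-6\lambda$, then $x_t(A)-x_t(B)\ge0.4-36\bar u$. The symmetric statement holds if $\theta\ge6\lambda$.*

*Proof.* Write $x=x_t$ and $g=g_t$. By (2), there is a number $h$ such that
$$
g(x_i)=h-\lambda u_i+\begin{cases}-\theta/2,&i\in A,\\ \theta/2,&i\in B,\\ -Z,&i\in\bar S.\end{cases}
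$$
Since $p/3\le1/4$, Fact 10 gives
$$
h\le g(p/3)+\Lambda\quad\Longrightarrow\quad x(\bar S)\le1/10.\tag{10}
$$

Suppose that $h<g(p/3)-\Lambda/2-3\lambda$. Arms in $S$ with $u_i\ge-3$ then have $x_i\le p/3$, so their total probability is at most $1/2$. By Fact 9, the other arms in $S$ have total probability at most
$$
3pe^{-3}\sum_{i\in S}e^{-u_i}\le4.5e^{-3}<1/4.
$$
Together with (10), this contradicts $\sum_ix_i=1$. It follows that
$$
g(p/3)-g(x_i)\le11\lambda+\lambda u_i^++Z\,\mathbb 1(i\in\bar S).
$$
If $x_i<p/3$, then (H1) bounds the left side below by $2\kappa\sqrt n\,(x_i^{-1/2}-2\sqrt m)$. Otherwise $x_i^{-1/2}\le2\sqrt m$. In both cases (9) follows from Fact 8.

Now let $\theta\le-6\lambda$. There are two cases.

*Case 1: $h+\theta/2+\lambda\ge g(p/3)$.* Every arm in $A$ with $u_i\le1$ has $g(x_i)\ge g(p/3)+4\lambda\ge g(p)$. Since $\phi(u)\ge1/e$ for $u\ge1$, (8) shows that at most $2em\bar u$ arms in $A$ have $u_i>1$. Therefore
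$$
x(A)-x(B)\ge2x(A)-1\ge\tfrac12-3e\bar u.
$$

*Case 2: $h+\theta/2+\lambda<g(p/3)$.* Arms in $B$ with $u_i\ge-1$ have total probability at most $1/4$. For $u\le-1$ we have $e^{-u}\le4\phi(u)$. By Fact 9 and (8), the other arms in $B$ have total probability at most $12p\cdot2m\bar u=18\bar u$. Using (10),
$$
x(A)-x(B)=1-x(\bar S)-2x(B)\ge0.4-36\bar u.\qquad\blacksquare
$$

### A.4 Control of the Noise

The variance bound (9) refers to the potential $d$ rounds earlier. The next lemma brings it up to date.

**Lemma 12.** *If $s\le t\le\min\{s+d,N\}$, then $U_t\le U_s+\lambda$ and $u_{s,i}\le u_{t,i}+2$ for all $i$.*

*Proof.* Each $y_{\cdot,i}$ decreases by at most one per round, and $d\le\lambda$. So the second claim follows from the first.

We prove the first claim by induction on $t$. It is trivial if $t\le n$ or $s=t$. Otherwise, consider the arms with $\pi_{s,i}\ge1/(2K)$. They carry at least half of the weight $\pi_s$, and they satisfy $u_{s,i}\le\log(2K)$.

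For $r\in(s,t]$ we have $s-d\le r-d-1<s$. The induction hypothesis therefore gives $u_{r-d-1,i}\le\log(2K)+2$ for these arms. If $r>n$, then (9) gives $\hat\ell_{r,i}\le CR^2/n\le C\rho^2$. If $r\le n$, then $\hat\ell_{r,i}=0$.

Keeping only these arms in the definition of $U_t$ and using (7), we obtain
$$
U_t\le U_s+\lambda\log2+Cd\rho^2\le U_s+\lambda.\qquad\blacksquare
$$

**Lemma 13.** *For a sufficiently small constant $\varepsilon$ and all $n_1\le t\le N$, we have $\mathbb E\bar u_t=-\mathbb EU_t/\lambda\le1/360$.*

*Proof.* The equality holds because $\mathbb Ey_{t,i}=0$ on $S$.

Fix $n<t\le N$. Let $\xi_i=y_{t,i}-y_{t-1,i}\ge-1$, and evaluate $\pi$ and $u$ at time $t-1$. Using $\log z\le z-1$ and $e^{-v}\le1-v+v^2$ for $v\ge-1$,
$$
U_t-U_{t-1}=-\lambda\log\sum_i\pi_ie^{-\xi_i/\lambda}\ge\sum_i\pi_i\big(\xi_i-\xi_i^2/\lambda\big).
$$
Given $\mathcal F_{t-1}$, the mean of $\xi_i$ is zero on $S$ and at least $1/2$ on $\bar S$. Its second moment is at most $1/x_{t,i}$. By Lemma 12, (9) also holds with $u$ evaluated at time $t-1$, after increasing $C$. Moreover,
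$$
\sum_{i\in S}\pi_i(1+u_i^+)^2\le2+2\sup_{u\ge0}u^2e^{-u}\le4,\qquad\sum_{i\in\bar S}\pi_i(1+u_i)^2\le(1+2\log K)^2\pi(\bar S)+4.
$$
The second bound uses $e^{-u}(1+u)^2\le4/K$ for $u\ge2\log K$. Since $\lambda\log K\le R$, these estimates and (7) give
$$
\mathbb E[U_t-U_{t-1}\mid\mathcal F_{t-1}]\ge\Big(\frac12-\frac{C\rho^2}\lambda\Big)\pi_{t-1}(\bar S)-\frac{C\lambda}n\ge\frac14\pi_{t-1}(\bar S)-\frac{C\lambda}n.\tag{11}
$$

For $n\le t\le n_1$ we have $y_{t,i}=0$ on $S$. On this interval $U_t$ is non-decreasing and lies in $[-2Z,0]$, and $\pi_t(\bar S)=1-e^{U_t/\lambda}$ is non-increasing. Summing (11) over the interval gives $\mathbb E\pi_{n_1}(\bar S)\le CR/n$. The inequality $v\le(1+v)(1-e^{-v})$ for $v\ge0$ then yields
$$
\mathbb E[-U_{n_1}]\le(\lambda+2Z)\,\mathbb E\pi_{n_1}(\bar S)\le C\rho^2.
$$

Summing (11) from $n_1$ onwards gives $-\mathbb EU_t/\lambda\le C\rho^2/\lambda+C\varepsilon$. Choose $\varepsilon$ so that the last term is at most $1/720$, and apply (7) to the first term. $\blacksquare$

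### A.5 Main Proof

Since $\min_iL_{t,i}\le b_t$, for every $t\le N$ we have
$$
R\ge\mathrm{Reg}_t\ge\underbrace{\mathbb E\sum_{s\le t}\langle x_s-x_{s+d},\ell_s\rangle}_{\mathrm{Lag}_t}+\underbrace{\mathbb E\sum_{s\le t}\langle x_{s+d},\ell_s\rangle-b_t}_{G_t}.\tag{12}
$$

**The Lag Is Large:** Shifting the summation index gives
$$
\mathrm{Lag}_t\ge\mathbb E\sum_{s\le t}\langle x_s,\ell_s-\ell_{s-d}\rangle-d.
$$
The vector $\ell_s-\ell_{s-d}$ is nonnegative, except in the $d$ rounds following a reversal of $\theta$. In such a round the summand equals $\zeta_s(x_s(A)-x_s(B))$, and $\zeta_s\theta_{s-d-1}\le-(\Lambda-d)\le-6\lambda$. By Lemmas 11 and 13, the expectation of the summand is at least $0.3$.

There are at least $\varepsilon n/(2\Lambda)-2$ reversals by time $N-d$. Thus
$$
\mathrm{Lag}_t\ge-d\quad(t\le N),\qquad\qquad\mathrm{Lag}_N\ge c\,dn/\lambda-2d.\tag{13}
$$
In particular, (12) gives $G_t\le2R$ for all $t\le N$.

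**The Learner Cannot Offset the Lag:** We show that $G_N\ge-CR$. The argument adapts the best-case lower bounds for FTRL of Gofer and Mansour (2016) and Guzmán et al. (2021).

Let $F_t(x)=\sum_i(f_t(x_i)-f_t(1/K))$. On the simplex this is a sum of Bregman divergences of $f_t$, so (H2) gives $0\le F_{t+1}\le(1+1/t)F_t$. Hence $\Phi_t(L)=\min_x\{\langle L,x\rangle+F_t(x)\}$ satisfies
$$
0\le\Phi_{t+1}(L)-\min_iL_i\le(1+1/t)\big(\Phi_t(L)-\min_iL_i\big).\tag{14}
$$
By the definition of $x_{s+d}$,
$$
\Phi_{s+d}(\hat L_s)\le\Phi_{s+d}(\hat L_{s-1})+\langle x_{s+d},\hat\ell_s\rangle.\tag{15}
$$

The definition of $U_t$ gives $\min_i\hat L_{t,i}\ge b_t+U_t-\Lambda/2-\lambda\log K$. By Lemma 13, $\mathbb E\min_i\hat L_{t,i}\ge b_t-CR$ for $n_1\le t\le N$. For $t<n_1$ the same bound is trivial.

Let $Q_t=\mathbb E[\Phi_{t+d}(\hat L_t)-\min_i\hat L_{t,i}]\ge0$. Sum (14) and (15) starting from $\Phi_{n+d}(\hat L_n)=0$, and use that $x_{s+d}$ is $\mathcal F_{s-1}$-measurable. This gives
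$$
Q_t\le G_t+CR+\frac1n\sum_{s=n}^{t-1}Q_s\qquad(n\le t\le N).
$$
Since $G_t\le2R$ and $N-n\le2n/3$, we obtain $\max_tQ_t\le CR$. Substituting this bound back at $t=N$ gives $G_N\ge-CR$.

Combining this with (12) and (13), we get $c\,dn/\lambda\le CR$. By the definitions of $\lambda$ and $R$, this bounds $c_0$ below by a positive constant depending only on $\kappa$. Choosing $c_0$ smaller than that constant gives a contradiction and proves Lemma 5. $\blacksquare$

## B Proof of Lemma 7

We split the drift into a loss shift and a change of regularizer, as in Masoudian et al. (2022). An exponentially small exceptional level also appears in the drift lemma of Masoudian et al. (2024). The new step is the recursion for the failure probabilities.

Let $g(x)=-x^{-1/2}+\beta\log x$ and $\bar\beta=\frac12+\beta$. On $(0,1]$ the function $g$ is negative and concave, and $xg'(x)\ge\bar\beta$. Let $v_s$ be the probability vector with $v_{s,i}\propto1/g'(x_{s,i})$. By the Cauchy–Schwarz inequality,
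$$
\sum_i\frac1{g'(x_{s,i})}\ge\Big(\sum_ix_{s,i}^2\,g'(x_{s,i})\Big)^{-1}\ge\frac1{\bar\beta\sqrt K}.
$$
It follows that $v_{s,i}\le\sqrt K\,x_{s,i}$.

Put $t_0=\lceil144\rho^2\rceil$. Fix $s\ge t_0$ and $s\le t\le s+d$, and define
$$
Y_s=\sum_{r=s-d}^{s-1}\langle v_s,\hat\ell_r\rangle.
$$
Let $\tilde x$ be the minimizer for the regularizer of round $s$ and the losses $\hat L_{t-d-1}$.

**Loss Shift:** Let $\xi=\hat L_{t-d-1}-\hat L_{s-d-1}\ge0$. By (2) and concavity, there is a number $\alpha$ with
$$
\alpha-\xi_i=\sqrt s\,\big(g(\tilde x_i)-g(x_{s,i})\big)\le\sqrt s\,g'(x_{s,i})(\tilde x_i-x_{s,i}).
$$
Dividing by $g'(x_{s,i})$ and summing over $i$ gives $\alpha\le\langle v_s,\xi\rangle\le Y_s$. Hence $Y_s\le\bar\beta\sqrt s$ implies $\tilde x_i\le e\,x_{s,i}$ for all $i$.

**Change of Regularizer:** The difference $\sqrt t\,g(x_{t,i})-\sqrt s\,g(\tilde x_i)$ does not depend on $i$. It is nonpositive at an arm with $x_{t,i}\le\tilde x_i$, and such an arm exists. Thus $|g(\tilde x_i)|\le(1+\frac d{2s})|g(x_{t,i})|$ for all $i$. If $\tilde x_i<x_{t,i}/4$, this implies
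$$
x_{t,i}^{-1/2}+\beta\log4<\frac d{2s}\Big(x_{t,i}^{-1/2}+\beta\log\frac1{x_{t,i}}\Big),
$$
and so $x_{t,i}<16^{-s/d}$.

Since $4e<11$, on the event $Y_s\le\bar\beta\sqrt s$ the arms with $x_{t,i}>11x_{s,i}$ have total mass at most $K^{3/2}16^{-s/d}\le2^{-s/d}$. This holds under both $x_t$ and $v_t$. Define
$$
e_s=1\quad(s<t_0),\qquad\qquad e_s=\mathbb P(Y_s>\bar\beta\sqrt s)+2^{-s/d}\quad(s\ge t_0).
$$
For all $s\ge1$ and $s\le t\le s+d$, the expected mass of these arms under either distribution is at most $e_s$.

**Recursion:** Let $s\ge t_0$, so that $\bar\beta\sqrt s\ge12d$. Split $Y_s=Y'+Y''$, where $Y'$ collects the terms $v_{s,i}\hat\ell_{r,i}$ with $x_{s,i}\le11x_{r,i}$. The vectors $v_s$ and $x_{s-d},\dots,x_s$ are $\mathcal F_{s-d-1}$-measurable. Given this $\sigma$-field, the estimates $\hat\ell_{s-d},\dots,\hat\ell_{s-1}$ are independent.

So $Y'$ is conditionally a sum of independent variables in $[0,11\sqrt K]$, with total mean at most $d$. For a sum $X$ of independent $[0,1]$-valued variables, Chernoff's bound gives $\mathbb P(X\ge a)\le2^{-a}$ whenever $a\ge6\mathbb EX$. Therefore
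$$
\mathbb P(Y'\ge\bar\beta\sqrt s/2)\le2^{-\sqrt{s/K}/44}.
$$
For the other part, $\mathbb EY''\le\sum_{r=s-d}^{s-1}e_r$. Markov's inequality now gives
$$
e_s\le2^{-s/d}+2^{-\sqrt{s/K}/44}+\frac1{6d}\sum_{r=s-d}^{s-1}e_r.
$$
Summing over $s$ yields
$$
\sum_{s\le T}e_s\le t_0+\mathcal O(d+K)+\frac16\sum_{s\le T}e_s.
$$
Hence $\sum_{s\le T}e_s=\mathcal O(\rho^2)$, which proves the lemma. $\blacksquare$

## C Proof of Corollary 4

Write $x=x_{t,i}$ and $z=\hat L_{t-d-1,i}-\nu_t$. Set $y=\sqrt{t/x}$ and $a=\sqrt{d/\log K}\,\log(1/x)$. Equation (4) reads $z=y+a\sqrt z$. Its positive solution is
$$
z=y+a^2/2+aq\le2y+a^2,\qquad\text{where }q=\sqrt{y+a^2/4}.
$$
Since $z$ decreases in $x$, the empirically best arm has $x\ge1/K$. For that arm $z\le2\sqrt{Kt}+d\log K$, which gives the accuracy of $\hat\Delta_{t,i}$ stated in Section 4.

Rule (4) is therefore (2) with $f_t'(x)=-z$. Differentiating gives
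$$
xf_t''(x)=\frac y2+\frac{ay}{4q}+\sqrt{\frac d{\log K}}\Big(a+q+\frac{a^2}{4q}\Big).
$$
The first term gives (H1). For fixed $a$, the right side is non-decreasing in $y$, because $q\ge a/2$. After division by $y$ it is non-increasing in $y$. These two facts give (H2), so the rule is a hybrid leader.

Evaluating $z\le2y+a^2$ at $x=1/4$ shows that $w_n(0)\le4\sqrt n+\mathcal O(d)$. Lemma 5 requires $w_n(0)\ge2c_0d\sqrt n/\rho$ for all large $n$. Hence $\rho\ge c_0d/2$. $\blacksquare$
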